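# Uniformly Elliptic Diffusions with No Successful Faithful Coupling

Claude

*Autonomous unpublished manuscript*

We show that uniform ellipticity does not guarantee a successful faithful (co-adapted) coupling. For each $d\ge3$ and $0<\alpha<d-2$ we construct three diffusions on $\mathbf R^d$ with smooth periodic coefficients: a time-changed Brownian motion, a Langevin diffusion, and a Riemannian Brownian motion. Under every faithful coupling, two copies started a distance $R$ apart meet with probability $O(R^{-\alpha})$. Yet every ball is a small set, with the same minorisation constant at all scales. On a torus of side $K$ these diffusions converge in time $O(K^2)$, while faithful couplings from distant points need time at least of order $K^{2+\alpha}$. We also find an exact threshold for $dX=\sigma(X)\,dB$, where $\sigma\ge I$ is symmetric, bounded and Lipschitz. If the Hilbert–Schmidt oscillation of $\sigma$ is at most 2, a successful faithful coupling exists. Any larger bound admits counterexamples in all sufficiently high dimensions.

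**Keywords.** Faithful coupling, Markovian coupling, small set, pseudo-small set, reflection coupling, Langevin diffusion.

## 1. Introduction.

There are two standard ways to show that a Markov process forgets its starting point. One is a *minorisation condition*, which says that the transition laws from different points overlap. The other is to run two copies side by side and steer them together. In practice the steering is nearly always *faithful* (Rosenthal, 1997): each copy remains Markov given the past of both. Such couplings are also called co-adapted or immersion couplings, and they include the usual Markovian couplings.

Roberts and Rosenthal (2001) studied the passage between these two ideas. They observed that a coupling of two copies needs only a *pseudo-small* set, where the overlap may depend on the pair of points. They then proved that such sets are *small* under mild conditions. One of their main examples is a multi-dimensional diffusion, for which pseudo-smallness had been obtained from an explicit pairwise coupling (Roberts and Rosenthal, 1996). In the other direction, their Appendix builds a coupling from an $n_0$-step minorisation and describes it as faithful. When $n_0>1$, however, the construction guarantees this only at multiples of $n_0$. Their convergence bounds are unaffected, but it raises a question. If a diffusion has excellent minorisation properties, must some faithful coupling realise them?

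Uniformly elliptic diffusions are the natural test case. For operators in non-divergence or divergence form, the Harnack inequalities of Krylov and Safonov (1981) and Moser (1964) give minorisation at every scale, with constants depending only on dimension and ellipticity. The known faithful couplings all need more.

- The reflection couplings of Lindvall and Rogers (1986) and Chen and Li (1989) require that the diffusion matrix not vary too much. This restriction is discussed by Banerjee and Kendall (2018).
- The couplings of Kendall (1986) and Cranston (1991) use curvature bounds.
- Those of Eberle (2016) use a drift which is contractive at large distances.

Faithful couplings are known to be *slow* in some situations (Burdzy and Kendall, 2000; Kumar and Ramesh, 2001; Bou-Rabee, Cox and Schieven, 2026). But we know of no earlier example in the Harnack class above for which every faithful coupling *fails*.

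We give such examples, with smooth periodic coefficients, in every dimension $d\ge3$ (Theorem 8). They may be taken of the form $dX=s(X)\,dB$, or $dX=-\nabla U(X)\,dt+dB$, or Brownian motion for a conformally flat metric. In the first class, dimension three is the lowest possible, and no faithful coupling has a substantially better hitting exponent than two independent copies. We also show that a condition of Lindvall–Rogers type, with constant 2, is the best dimension-free condition of its kind for *all* faithful couplings (Proposition 2 and Theorem 9).

The mechanism is simple. Divide the period cube into small cells, and give the cells very different speeds. Unless the difference $Z$ of the two copies is close to an integer point, one copy is much faster than the other. Then $Z$ moves almost isotropically, however the noises are correlated. Near integer points the coupling has full control, but $Z$ is a martingale and those neighbourhoods are small. We show that control there cannot overcome transience.

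Section 2 fixes definitions, and Section 3 records the positive results. Section 4 constructs a drift function and applies it to a lattice chain. Section 5 proves a general impossibility theorem, and Section 6 derives the examples. Section 7 compares faithful couplings with minorisation on large tori. A homogenisation calculation is left to the Appendix.

## 2. Definitions.

By a *diffusion* we mean a Feller process on $\mathbf R^d$ with continuous paths and transition probabilities $P^t(x,\cdot)$. A function is *periodic* if it is invariant under translations by $\mathbf Z^d$. A diffusion is periodic if its law commutes with these translations. We write $\operatorname{dist}(z)$ for the distance from $z$ to $\mathbf Z^d$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**Definition.** A set $S$ is *$(t,\epsilon)$-small* if there is a probability measure $\nu$ with $P^t(x,\cdot)\ge\epsilon\,\nu(\cdot)$ for all $x\in S$.

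**Definition.** A *faithful coupling* is a pair $(X,Y)$ of copies of the process, adapted to a common filtration $(\mathcal F_t)$, such that for all $t,u\ge0$,

$$\mathbf P(X_{t+u}\in\cdot\mid\mathcal F_t)=P^u(X_t,\cdot),\qquad \mathbf P(Y_{t+u}\in\cdot\mid\mathcal F_t)=P^u(Y_t,\cdot).$$

Its *meeting time* is $T=\inf\{t;\ X_t=Y_t\}$. It is *successful* if $T<\infty$ almost surely.

By the Feller property, we may take the filtration to be right-continuous, and each copy is strong Markov with respect to it. Hence a faithful coupling restarted at a stopping time is again faithful.

**Definition.** A diffusion is *$\alpha$-evasive* if there is $C<\infty$ such that every faithful coupling satisfies

$$\mathbf P\big(|X_t-Y_t|\le\rho\text{ for some }t\ \big|\ \mathcal F_0\big)\ \le\ C\left(\frac{\rho}{|X_0-Y_0|}\right)^{\alpha},\qquad\rho\ge1 .$$

Our examples have generators of one of the forms

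$$\mathcal L=\tfrac12\sum_{i,j}a_{ij}(x)\,\partial_i\partial_j , \tag{1}$$

$$\mathcal L=\tfrac12\,w^{-\gamma}\operatorname{div}(w\nabla\,\cdot\,),\qquad\gamma\ge1 . \tag{2}$$

Here $a$ is positive definite, $w$ is positive, and both are smooth and periodic. Form (1) corresponds to $dX=\sigma(X)\,dB$ with $\sigma^2=a$. Form (2) with $\gamma=1$ is the Langevin diffusion with potential $U=-\frac12\log w$. For $d\ge3$ and $\gamma=d/(d-2)$, it is Brownian motion for the metric $w^{2/(d-2)}|dx|^2$.

## 3. Small sets and reflection couplings.

We first note that minorisation is never the difficulty.

**Proposition 1.** *For a generator (1) or (2), there is $\epsilon>0$ such that every ball of radius $R>0$ is $(2R^2,\epsilon)$-small. The constant $\epsilon$ depends only on $d$, $\gamma$, and the upper and lower bounds on $a$ or $w$. Consequently there is a successful coupling, not necessarily faithful, from any two points.*

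**Proof.** The parabolic Harnack inequality gives such an $\epsilon$ with the following property. Every non-negative solution of $\partial_tu=\mathcal Lu$ on $(0,\infty)\times\mathbf R^d$ satisfies $u(2R^2,x)\ge\epsilon\,u(R^2,x_0)$ whenever $|x-x_0|\le R$. For (1) this is due to Krylov and Safonov (1981). For (2) it is Moser's inequality, in the weighted form of Saloff-Coste (1992). Taking $u=P^tf$ gives the minorisation with $\nu=P^{R^2}(x_0,\cdot)$.

Now take $R=\max(|x-y|,1)$. Couple the two endpoints at time $2R^2$ so that they agree with probability at least $\epsilon$, and fill in the paths conditionally on their endpoints. Repeat until the endpoints agree. ∎

The next result is a variant of the reflection coupling of Lindvall and Rogers (1986) and Chen and Li (1989). We include it because its constants will turn out to be exact.

**Proposition 2.** *Let $dX=\sigma(X)\,dB$, where $\sigma$ is symmetric, bounded and Lipschitz, and $\sigma\ge I$. Suppose $\|\sigma(x)-\sigma(y)\|_{HS}\le\theta$ for all $x,y$.*

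*(a) If $\theta\le2$, there is a successful faithful coupling from any two points. The same holds for any $\theta$ if $d\le2$ and each $\sigma(x)$ is a multiple of $I$.*

*(b) If $\theta>2$ and $|x-y|\ge1$, there is a faithful coupling from $x,y$ which comes within distance 1 with probability at least $|x-y|^{1-\theta^2/4}$.*

**Proof.** Put $Z=X-Y$, $e=Z/|Z|$ and $\Delta=\sigma(X)-\sigma(Y)$. Let $u$ be the unit vector along $(\sigma(X)+\sigma(Y))^{-1}e$. Until $T$, drive $Y$ by $(I-2uu^\top)\,dB$, and afterwards set $Y=X$. The coefficients are bounded and locally Lipschitz off the diagonal, so this defines a faithful coupling.

We have $(\sigma(X)+\sigma(Y))u=be$ with $b\ge2$. So $Z$ has covariance rate

$$\Gamma=\Delta(I-uu^\top)\Delta+b^2ee^\top .$$

Its radial part $v=e^\top\Gamma e$ is at least 4. Its transverse part $v'=\operatorname{tr}\Gamma-v$ is at most $\|\Delta\|_{HS}^2$.

For (a), let $\ell$ be a Lipschitz constant for $\sigma$ in the Hilbert–Schmidt norm, and put $q(\rho)=\min(1,\ell^2\rho^2/4)$. If $\theta\le2$ then $v'\le q(|Z|)\,v$. This also holds when $\sigma=sI$ and $d\le2$, since then $v=(s(X)+s(Y))^2$ and $v'\le(s(X)-s(Y))^2$.

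Define $F(0)=0$ and $F'(\rho)=\exp(-\int_0^\rho q(t)\,dt/t)$, so that $F(\rho)\to\infty$ as $\rho\to\infty$. Before $T$, the drift of $F(|Z|)$ is

$$\frac{F'(|Z|)}{2|Z|}\,\big(v'-q(|Z|)\,v\big)\ \le\ 0 .$$

Hence $Z$ is almost surely bounded. On $\{T=\infty\}$ the martingale $Z$ has infinite quadratic variation, and so is unbounded. Therefore $T<\infty$ almost surely.

For (b), put $\alpha=\theta^2/4-1$. Then $v'\le(1+\alpha)v$, so $|Z|^{-\alpha}$ is a local submartingale. Stop it on leaving $\{1<|z|<R\}$, and let $R\to\infty$. ∎

## 4. A drift function for the difference.

Fix $\beta>2$. Let $\mathcal C_\beta$ be the set of positive semi-definite matrices $\Gamma$ with $\operatorname{tr}\Gamma\ge\beta\|\Gamma\|$. It is classical that a trace condition of this kind makes a martingale transient; see e.g. Peres, Popov and Sousi (2013). Our task is to force the condition for every coupling, and to allow it to fail near $\mathbf Z^d$.

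**Definition.** Two distinct positive definite matrices $a,a'$ are *$\beta$-separated* if $\operatorname{Cov}(\xi-\xi')\in\mathcal C_\beta$ for every jointly defined pair of centred random vectors $\xi,\xi'$ with covariances $a$ and $a'$.

**Lemma 3.** *(a) If centred vectors $\xi,\xi'$ have covariances $a,a'\le bI$, then*

$$\mathbf E|\xi-\xi'|^2\ \ge\ \|a-a'\|_{HS}^2/(4b).$$

*(b) If $\beta<d$, there is $L$ such that $s^2I$ and $s'^2I$ are $\beta$-separated whenever $s\ge Ls'>0$.*

**Proof.** The matrix $a-a'$ is the symmetric part of $\mathbf E[(\xi-\xi')(\xi+\xi')^\top]$. Since $\operatorname{Cov}(\xi+\xi')\le4bI$, the $i$th row of the latter matrix has squared length at most $4b\,\mathbf E(\xi_i-\xi_i')^2$. Summing over $i$ gives (a).

In (b), all eigenvalues of $\operatorname{Cov}(\xi-\xi')$ lie between $(s-s')^2$ and $(s+s')^2$. So it suffices to take $L>1$ with $d(L-1)^2\ge\beta(L+1)^2$. ∎

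**Lemma 4.** *Let $0<\alpha<\beta-2$. There is $r\in(0,\frac1{12}]$, depending only on $\alpha$ and $\beta$, with the following property. In every dimension there are constants $R,\kappa,C>0$ and a smooth function $V$ on $\{|z|\ge R\}$ such that*

*(i) $\frac12|z|^{-\alpha}\le V(z)\le|z|^{-\alpha}$, and the second and third derivatives of $V$ are bounded by $C|z|^{-\alpha-2}$;*

*(ii) $\nabla^2V(z)\le0$ whenever $\operatorname{dist}(z)\le3r$;*

*(iii) $\operatorname{tr}(\Gamma\,\nabla^2V(z))\le-\kappa\,|z|^{-\alpha-2}\operatorname{tr}\Gamma$ for all $|z|\ge R$ and all $\Gamma\in\mathcal C_\beta$.*

**Proof.** Put $A=\alpha(\alpha+1)+1$ and $3\kappa=\alpha\,(1-(\alpha+2)/\beta)>0$. Choose smooth non-increasing functions $\zeta_0,\omega:[0,\infty)\to[0,1]$ as follows. The function $\zeta_0$ equals 1 on $[0,1]$, tends to 0 at infinity, and satisfies $-t\zeta_0'(t)\le2\zeta_0(t)$. The function $\omega$ equals 1 on $[0,\frac14]$ and vanishes on $[\frac13,\infty)$.

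Set $\zeta(\rho)=\zeta_0(\rho/(3r))\,\omega(\rho)$. Then $\zeta=1$ on $[0,3r]$, and for small enough $r$,

$$0\ \le\ -\rho\zeta'(\rho)\ \le\ 2\zeta(\rho)+\zeta_0\big(\tfrac1{12r}\big)\sup|\omega'|\ \le\ 2\zeta(\rho)+\kappa/A .$$

Define $g(z)=\int_0^{\operatorname{dist}(z)}t\,\zeta(t)\,dt$. This function is smooth, periodic and non-negative, and it is constant where $\operatorname{dist}(z)\ge\frac13$. Elsewhere, writing $\rho=\operatorname{dist}(z)$ and $n$ for the unit vector from the nearest integer point,

$$\nabla^2g=\zeta(\rho)\,I+\rho\zeta'(\rho)\,nn^\top .$$

Hence $\nabla^2g=I$ where $\operatorname{dist}(z)\le3r$. Also, for $\Gamma\in\mathcal C_\beta$,

$$\operatorname{tr}(\Gamma\,\nabla^2g)\ \ge\ \zeta\operatorname{tr}\Gamma-(2\zeta+\kappa/A)\|\Gamma\|\ \ge\ -(\kappa/A)\operatorname{tr}\Gamma .$$

Now let

$$V(z)=|z|^{-\alpha}-A\,|z|^{-\alpha-2}g(z).$$

Property (i) holds for large $R$. With $e=z/|z|$,

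$$|z|^{\alpha+2}\,\nabla^2V(z)=\alpha\big[(\alpha+2)ee^\top-I\big]-A\,\nabla^2g(z)+O(1/|z|).$$

The first term has largest eigenvalue $A-1$, which gives (ii) for large $R$. Its trace against $\Gamma\in\mathcal C_\beta$ is at most $-3\kappa\operatorname{tr}\Gamma$. Each of the other two terms contributes at most $\kappa\operatorname{tr}\Gamma$ for large $R$. This gives (iii). ∎

The use of $V$ is easiest to see for a countable chain. Faithfulness is defined as before, with integer times.

**Proposition 5.** *Let $d\ge3$ and $0<\alpha<d-2$. There is an integer $Q$ and a $Q\mathbf Z^d$-periodic function $p:\mathbf Z^d\to(0,\frac12]$ with the following property. Consider the chain which moves from $x$ to a uniformly chosen neighbour with probability $p(x)$, and otherwise holds. Then there is $C$ such that every faithful coupling from $x\ne y$ has $\mathbf P(T<\infty)\le C|x-y|^{-\alpha}$.*

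**Proof.** Fix $\beta\in(\alpha+2,d)$, and take $L$ and $V$ from Lemmas 3 and 4. Let $Q\ge2/r$. Give $p$ a different value on each of the $Q^d$ residue classes, with any two values in ratio at least $L^2$.

The process $Z=(X-Y)/Q$ is a martingale with steps of length at most $2/Q$. Suppose that currently $|Z|\ge R+1$.

If $\operatorname{dist}(Z)\le2r$, the next step stays in a ball on which $V$ is concave. So $V(Z)$ does not increase in conditional mean.

Otherwise $X$ and $Y$ lie in different residue classes. Their steps have covariances $p(X)I/d$ and $p(Y)I/d$, so the conditional covariance $\Gamma$ of the step of $Z$ lies in $\mathcal C_\beta$. By Taylor's theorem, the mean change in $V(Z)$ is at most

$$\big(-\kappa/2+C'/Q\big)\,|Z|^{-\alpha-2}\operatorname{tr}\Gamma ,$$

where $C'$ does not depend on $Q$. For large $Q$ this is non-positive.

Thus $V(Z)$ is a positive supermartingale until $|Z|<R+1$. Optional stopping and Lemma 4(i) finish the proof. ∎

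## 5. Mosaic diffusions.

A continuous speed must pass through intermediate values, so for diffusions the two copies cannot be separated at every pair of points. We shall instead make the exceptional set thin. We shall also allow the diffusion to be replaced by a weak approximation, which is what brings Langevin diffusions within reach.

Throughout this section we fix the following data.

- Numbers $0<\alpha<\beta-2$, with $r,R,\kappa,V$ as in Lemma 4.
- An integer $Q>2\sqrt d/r$. We divide $\mathbf R^d$ into cubes of side $1/Q$, called *cells*. They fall into $N=Q^d$ classes modulo $\mathbf Z^d$.
- Pairwise $\beta$-separated matrices $a_1,\dots,a_N$, and constants $b_0,b_1>0$ with $b_0I\le a_j\le b_1I$.

For $0<\eta<1/(4Q)$, let $\Lambda$ be the set of points having some coordinate within $\eta$ of $Q^{-1}\mathbf Z$.

**Definition.** A *mosaic of width $\eta$* is a smooth periodic matrix function $a$ with $b_0I\le a\le b_1I$, which equals $a_j$ at all points outside $\Lambda$ in the cells of class $j$.

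**Definition.** Let $P^t$ correspond to the generator (1). A sequence of periodic diffusions $X^{(n)}$, with transition probabilities $P_n^t$, is an *approximating sequence* if the following hold.

(A1) There are continuous maps $\Phi_n:\mathbf R^d\to\mathbf R^d$ with $P_n^t\Phi_n=\Phi_n$ for all $t$, such that $\Phi_n(x)-x$ is periodic and tends to 0 uniformly.

(A2) For each $t$, we have $P_n^t(x_n,\cdot)\to P^t(x,\cdot)$ weakly whenever $x_n\to x$. Also $\sup_{n,x}\int|y-x|^kP_n^t(x,dy)<\infty$ for every $k$.

The constant sequence, with $\Phi_n(x)=x$, is one example. We always take $n$ so large that $|\Phi_n(x)-x|\le r/4$. For a faithful coupling of $X^{(n)}$ we put

$$Z_t=\Phi_n(X_t)-\Phi_n(Y_t).$$

This is a continuous martingale, and it stays within $r/2$ of $X_t-Y_t$.

**Lemma 6.** *There are $t_0,\eta>0$, depending only on the fixed data, with the following property. For every mosaic of width $\eta$, every approximating sequence, and all sufficiently large $n$, every faithful coupling of $X^{(n)}$ satisfies*

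$$\mathbf E\big(V(Z_\tau)\mid\mathcal F_0\big)\le V(Z_0)\qquad\text{on }\ \{|Z_0|\ge R+1,\ \operatorname{dist}(Z_0)\ge2r\},$$

*where $\tau=t_0\wedge\inf\{t;\ |Z_t-Z_0|\ge r\}$.*

**Proof.** Constants $c,C$ and $\delta$ below depend only on the fixed data. In particular they do not depend on $t_0\le1$, on $\eta$, or on the mosaic. We condition on $\mathcal F_0$, and write $z=Z_0$ and $D=|z|^{\alpha+2}\nabla^2V(z)$. Thus $\|D\|\le C$.

*Step 1: a strict inequality for separated pairs.* Suppose that centred vectors $\xi,\xi'$ have covariances $a_i,a_j$ with $i\ne j$. By Lemmas 3(a) and 4(iii), there is $c>0$ with $\operatorname{tr}(D\operatorname{Cov}(\xi-\xi'))\le-2c$.

If the covariances are merely close to $a_i$ and $a_j$, we can correct them by linear maps close to the identity. Hence there is $\delta\in(0,b_0)$ such that

$$\operatorname{tr}\big(D\operatorname{Cov}(\xi-\xi')\big)\le-c \tag{3}$$

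whenever the covariances are within $\delta$ of $a_i$ and $a_j$, with $i\neq j$.

*Step 2: estimates for one copy.* Let $M$ be the diffusion with generator (1). Since $a\le b_1I$, we have $\mathbf E_x|M_{t_0}-x|^4\le Ct_0^2$.

Choose a smooth $Q^{-1}$-periodic function $\phi:\mathbf R\to[0,1]$ which equals 1 within $\eta$ of $Q^{-1}\mathbf Z$ and has mean $\bar\phi\le4Q\eta$. The periodic solution of $f''=\phi-\bar\phi$ has oscillation at most $8\eta$. Itô's formula for $f(M^i_t)$ gives

$$b_0\,\mathbf E_x\int_0^{t_0}\phi(M_t^i)\,dt\ \le\ 16\eta+b_1\bar\phi\,t_0\ \le\ C\eta .$$

Note that $\sum_i\phi(x_i)\ge\mathbf 1_\Lambda(x)$.

Put $h=t_0/m$. As $m\to\infty$, the Riemann sums with step $h$ for the expected integral above converge, and $h^{-1}\operatorname{Cov}_x(M_h)\to a(x)$. Both limits are uniform in $x$. For fixed $m$, conditions (A1) and (A2) and periodicity show that the corresponding expectations for $X^{(n)}$ converge to those for $M$, again uniformly in $x$.

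We may therefore fix $m$ so that, for all large $n$ and all $x$, the process $X=X^{(n)}$ satisfies

$$\mathbf E_x|\Phi_n(X_{t_0})-\Phi_n(x)|^4\le Ct_0^2, \tag{4}$$

$$\frac1m\sum_{k<m}\mathbf P_x(X_{kh}\in\Lambda)\le\frac{C\eta}{t_0}, \tag{5}$$

$$\big\|h^{-1}\operatorname{Cov}_x\big(\Phi_n(X_h)\big)-a(x)\big\|\le\delta . \tag{6}$$

*Step 3: removing the stopping time.* Put $W=Z_{t_0}-z$ and $W'=Z_\tau-z=\mathbf E(W\mid\mathcal F_\tau)$. By (4), both have fourth moment at most $Ct_0^2$. Doob's inequality gives $\mathbf P(\tau<t_0)\le Ct_0^2$.

Since $W=W'$ on $\{\tau=t_0\}$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}(\operatorname{Cov}W-\operatorname{Cov}W')=\mathbf E|W-W'|^2\le Ct_0^2 .$$

The matrix on the left is positive semi-definite. Also $\mathbf EW'=0$, $|W'|\le r$ and $\mathbf E|W'|^3\le Ct_0^{3/2}$. Taylor's theorem and Lemma 4(i) now yield

$$|z|^{\alpha+2}\big(\mathbf EV(Z_\tau)-V(z)\big)\ \le\ \tfrac12\operatorname{tr}(D\operatorname{Cov}W)+Ct_0^{3/2}. \tag{7}$$

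*Step 4: the covariance of the difference.* Let $\Gamma_k$ be the conditional covariance of $Z_{(k+1)h}-Z_{kh}$ given $\mathcal F_{kh}$. Since $Z$ is a martingale, $\operatorname{Cov}W=\sum_{k<m}\mathbf E\Gamma_k$. By faithfulness and (6), we always have $\operatorname{tr}(D\Gamma_k)\le Ch$.

Call $k$ *good* if $\tau>kh$ and neither $X_{kh}$ nor $Y_{kh}$ lies in $\Lambda$. For good $k$ we have $\operatorname{dist}(Z_{kh})\ge r$, and so

$$\operatorname{dist}(X_{kh}-Y_{kh})\ge r/2>\sqrt d/Q .$$

The two copies therefore lie in cells of different classes. Faithfulness, (6) and (3) then give $\operatorname{tr}(D\Gamma_k)\le-ch$.

By (5) and Step 3, the expected proportion of $k<m$ which are not good is at most $C(t_0^2+\eta/t_0)$. Hence the right side of (7) is at most

$$t_0\Big[-\frac c2+C\Big(t_0^{1/2}+\frac\eta{t_0}\Big)\Big].$$

This is negative if we choose first $t_0$, and then $\eta$, small enough. ∎

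We can now prove the general result.

**Theorem 7.** *Take a mosaic of width $\eta$, with $\eta$ as in Lemma 6, and any approximating sequence. For all sufficiently large $n$, the diffusion $X^{(n)}$ is $\alpha$-evasive. Moreover, it has no successful faithful coupling from points $x,y$ with $\Phi_n(x)\ne\Phi_n(y)$. This includes all pairs with $|x-y|\ge1$, and for the mosaic diffusion itself it includes all pairs with $x\ne y$.*

**Proof.** Fix $\rho\ge R$, and suppose $|Z_0|>\rho+1$. Define stopping times $0=\tau_0\le\tau_1\le\cdots$ by the following rule, applied as long as $\tau_k<\infty$ and $|Z_{\tau_k}|>\rho+1$.

1. If $\operatorname{dist}(Z_{\tau_k})\ge2r$, let $\tau_{k+1}$ be the stopping time of Lemma 6 for the coupling restarted at $\tau_k$.
2. Otherwise, let $\tau_{k+1}$ be the next time at which $\operatorname{dist}(Z)=3r$, which may be infinite.

When the rule no longer applies, keep $\tau_k$ constant.

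In case 2, $Z$ is a martingale confined to a ball on which $V$ is concave. If it never reaches the boundary, it converges, and we take $Z_{\tau_{k+1}}$ to be its limit. By Jensen's inequality in case 2, and Lemma 6 in case 1, the sequence $V(Z_{\tau_k})$ is a positive supermartingale.

Each completed stage either lasts for time $t_0$ or moves $Z$ by at least $r$. Since $Z$ is continuous, only finitely many stages are completed in any bounded time. Within a stage, $Z$ moves by less than 1. So if $|Z_t|\le\rho$ for some $t$, the procedure stops at a point with $\rho\le|Z_{\tau_k}|\le\rho+1$. Optional stopping and Lemma 4(i) give

$$\mathbf P\big(|Z_t|\le\rho\text{ for some }t\mid\mathcal F_0\big)\ \le\ 2\left(\frac{\rho+1}{|Z_0|}\right)^{\alpha}.$$

This bound is trivial if $|Z_0|\le\rho+1$. Since $Z$ stays within $r/2$ of $X-Y$, it follows that $X^{(n)}$ is $\alpha$-evasive.

Now choose $R_1$ so that the conditional probability of meeting is at most $\frac12$ whenever $|Z_0|\ge R_1$. Under a successful faithful coupling, $|Z|$ almost surely does not reach $R_1$ before $T$, since otherwise we could restart at that time. So $Z_{t\wedge T}$ is a bounded martingale which tends to 0. This forces $Z_0=0$. ∎

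## 6. Examples.

To build mosaics, mollify the indicator functions of the $N$ classes of cells at scale $\eta$. This gives a smooth periodic partition of unity $\chi_1,\dots,\chi_N$, with $\chi_j=1$ outside $\Lambda$ on the cells of class $j$.

### Example #1: Three kinds of diffusion in dimension three and higher.

**Theorem 8.** *Let $d\ge3$ and $0<\alpha<d-2$. Each of the following classes contains an $\alpha$-evasive diffusion:*

*(a) $dX=s(X)\,dB$, with $s$ a smooth, positive, periodic scalar function;*

*(b) $dX=-\nabla U(X)\,dt+dB$, with $U$ smooth and periodic;*

*(c) Brownian motion for a smooth periodic metric on $\mathbf R^d$ conformal to the Euclidean one.*

*These diffusions have no successful faithful coupling from any $x,y$ with $|x-y|\ge1$. In case (a) the same holds for all $x\ne y$.*

**Proof.** Fix $\beta\in(\alpha+2,d)$. Take $L$ from Lemma 3, and $Q$ and $N$ as in Section 5. Let $\gamma=1$ for (a) and (b), and $\gamma=d/(d-2)$ for (c). For $0\le\lambda<1$, put

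$$w_\lambda(y)=(1-\lambda^2)^{-1/2}\prod_{i=1}^d\big(1+\lambda\cos2\pi y_i\big),\qquad v(\lambda)=\int_{[0,1]^d}w_\lambda(y)^\gamma\,dy . \tag{8}$$

The function $v$ is smooth. By Jensen's inequality, $v(\lambda)\ge(1-\lambda^2)^{-\gamma/2}$, so $v$ is unbounded. We can therefore choose $\lambda_1,\dots,\lambda_N\in[0,1)$ with $v(\lambda_{j+1})\ge L^2v(\lambda_j)$. The matrices $a_j=I/v(\lambda_j)$ are then pairwise $\beta$-separated.

Put $\lambda(x)=\sum_j\chi_j(x)\lambda_j$. Then $a(x)=I/v(\lambda(x))$ is a mosaic of width $\eta$, with bounds $b_0,b_1$ which do not depend on $\eta$. Theorem 7, applied to the constant sequence, gives (a) with $s(x)=v(\lambda(x))^{-1/2}$.

By Lemma 11 in the Appendix, the generators (2) with

$$w(x)=w_{\lambda(x)}(nx),\qquad n=1,2,\dots$$

form an approximating sequence for this mosaic. Theorem 7 therefore gives (b) and (c), on taking $n$ large. ∎

**Remarks.**

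(i) In class (a), the dimension cannot be lowered, by Proposition 2(a). The exponent cannot exceed $d-2$. Indeed, the difference of two independent copies is a time-changed Brownian motion, which hits the unit ball with probability $|x-y|^{2-d}$.

(ii) Kendall (1986) showed that non-negative Ricci curvature gives a successful faithful coupling of Brownian motions. By (c), the existence of such a coupling is not preserved under bi-Lipschitz changes of metric, even starting from Euclidean space.

### Example #2: Small perturbations of Brownian motion in high dimension.

The speeds in Example #1 vary enormously. In high dimension there is room for many separated matrices close to the identity. This shows that both constants in Proposition 2 are exact.

**Theorem 9.** *Let $\theta>2$ and $0<\alpha<\theta^2/4-1$. For all sufficiently large $d$, there is a smooth periodic symmetric $\sigma$ with*

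$$I\le\sigma(x)\le\Big(1+\frac{5\theta}{\sqrt d}\Big)I,\qquad\|\sigma(x)-\sigma(y)\|_{HS}\le\theta\qquad\text{for all }x,y,$$

*such that $dX=\sigma(X)\,dB$ is $\alpha$-evasive and has no successful faithful coupling from any two distinct points.*

**Proof.** Choose $\beta$ and $\theta_1\in(0,\theta)$ with $\alpha+2<\beta<1+\theta_1^2/4$. The number $r$ of Lemma 4 does not depend on $d$. So we may take $Q=O(\sqrt d)$, and then $\log N=O(d\log d)$.

Let $G$ be a random symmetric matrix whose entries on and above the diagonal are independent and equal to $\pm d^{-1/2}$ with equal probability. As $d\to\infty$, we have $\mathbf P(\|G\|\le3)\to1$ (Füredi and Komlós, 1981).

If $G'$ is an independent copy, then $\|G-G'\|_{HS}^2$ has mean $2d$. It is a sum of at most $d^2$ independent terms in $[0,8/d]$. For fixed $\delta>0$, Hoeffding's inequality gives

$$\mathbf P\Big(\big|\,\|G-G'\|_{HS}^2-2d\,\big|>2\delta d\Big)\le2e^{-\delta^2d^2/8}.$$

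Now sample $G_1,\dots,G_N$ independently from the law of $G$ conditioned on $\|G\|\le3$. For large $d$, the conditioning multiplies this bound by at most 4. A union bound over pairs shows that we can choose the $G_j$ with all squared distances within $2\delta d$ of $2d$.

Define $t>0$ by $2dt^2=(\theta^2+\theta_1^2)/2$, and put $\sigma_j=(1+3t)I+tG_j$. With $\delta$ small enough, we obtain

$$I\le\sigma_j\le bI,\qquad\theta_1\le\|\sigma_i-\sigma_j\|_{HS}\le\theta\quad(i\ne j),$$

where $b=1+6t\le1+5\theta/\sqrt d$.

We claim that the matrices $a_j=\sigma_j^2$ are pairwise $\beta$-separated. Fix $i\neq j$, and write $\Delta=\sigma_i-\sigma_j$ and $E=a_i-a_j=\sigma_i\Delta+\Delta\sigma_j$. Since $\sigma_i,\sigma_j\ge I$, we have $\operatorname{tr}(E\Delta)\ge2\|\Delta\|_{HS}^2$. Hence $\|E\|_{HS}\ge2\theta_1$. Also $\|E\|\le b^2-1$.

Let $\xi,\xi'$ be centred with covariances $a_i,a_j$, and let $\Gamma=\operatorname{Cov}(\xi-\xi')$. Then $\|\Gamma\|\le4b^2$. Let $\Pi$ be the orthogonal projection onto the complement of a top eigenvector of $\Gamma$. Lemma 3(a), applied to $\Pi\xi$ and $\Pi\xi'$, gives

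$$\operatorname{tr}\Gamma-\|\Gamma\|\ \ge\ \frac{\|\Pi E\Pi\|_{HS}^2}{4b^2}\ \ge\ \frac{\|E\|_{HS}^2-2\|E\|^2}{4b^2}\ \ge\ \frac{4\theta_1^2-2(b^2-1)^2}{4b^2}.$$

Since $b\to1$ as $d\to\infty$, it follows that $\operatorname{tr}\Gamma/\|\Gamma\|\ge1+\theta_1^2/4-o(1)>\beta$. This proves the claim.

Finally, put $\sigma=\sum_j\chi_j\sigma_j$. By convexity, $\sigma$ satisfies the stated bounds. Its square is a mosaic with $b_0=1$ and $b_1=b^2$, so Theorem 7 applies. ∎

## 7. Relation of faithful couplings to small sets.

A periodic diffusion also defines a process on the torus $\mathbf R^d/K\mathbf Z^d$, for each integer $K$. There the obstruction becomes a gap between two time scales.

**Corollary 10.** *Take any of the diffusions constructed in Theorems 8 and 9, and consider it on $\mathbf R^d/K\mathbf Z^d$ with $K\ge16$. There are $\epsilon>0$ and $C<\infty$, not depending on $K$, such that the following hold.*

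*(a) The whole torus is $(2dK^2,\epsilon)$-small. Hence, with $\pi$ the stationary distribution, the total variation distance satisfies*

$$\|P^t(x,\cdot)-\pi(\cdot)\|\le(1-\epsilon)^{\lfloor t/(2dK^2)\rfloor}.$$

*(b) Every faithful coupling started from two points at distance at least $K/4$ satisfies*

$$\mathbf P(T\le t)\le C\,t\,K^{-2-\alpha}.$$

**Proof.** For (a), apply Proposition 1 to a ball of radius $K\sqrt d$ and project to the torus. The convergence bound is then Proposition 1 of Roberts and Rosenthal (2001).

For (b), lift both paths to $\mathbf R^d$. The lifted pair is a faithful coupling. Let $S_1$ be the first time at which the distance on the torus equals $K/8$. Let $S_1'$ be the next time at which it equals $K/4$, and define $S_2,S_2',\dots$ in the same way. A meeting can occur only during some interval $[S_j,S_j']$.

During that interval, $X-Y$ stays within $K/4$ of a single point $k\in K\mathbf Z^d$, which is known at time $S_j$. By periodicity, the pair $(X,Y+k)$ restarted at $S_j$ is faithful. So the conditional probability of a meeting in this interval is at most $CK^{-\alpha}$.

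Put $S_0'=0$. Between $S_{j-1}'$ and $S_j$, the martingale $Z$ of Section 5 moves by at least $K/16$. In our examples $\Phi_n$ has bounded gradient, so $\mathbf E|Z_t-Z_0|^2\le Ct$. By orthogonality of martingale increments, $\sum_j\mathbf P(S_j\le t)\le Ct/K^2$. Multiplying the two bounds gives (b). ∎

**Remarks.**

(i) Rescale to the unit torus, so that the coefficient becomes $\sigma(Kx)$, or the potential becomes $U(Kx)$. The ellipticity bounds, and the oscillation of the potential, do not depend on $K$. The state space is $(2d,\epsilon)$-small for every $K$. Yet every faithful coupling from points at distance at least $\frac14$ has $\mathbf P(T\le t)\le CtK^{-\alpha}$. Thus no faithful coupling can reproduce the minorisation constants which follow from ellipticity alone.

(ii) Our proofs for diffusions use faithfulness at stopping times. They make no claim about couplings which are faithful only along a fixed grid of times. We have also not settled the case of general uniformly elliptic matrices in dimension two, or found the smallest ellipticity ratio which permits a counterexample in dimension three.

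## APPENDIX: An approximating sequence.

The following is the standard two-scale expansion (Bensoussan, Lions and Papanicolaou, 1978). The weights (8) were chosen so that the effective conductivity is exactly the identity.

**Lemma 11.** *Let $\gamma\ge1$, let $\lambda:\mathbf R^d\to[0,1)$ be smooth and periodic, and define $w_\lambda$ and $v$ by (8). Let $\mathcal L_n$ be the generator (2) with weight $w_n(x)=w_{\lambda(x)}(nx)$. The corresponding diffusions form an approximating sequence for (1) with $a(x)=I/v(\lambda(x))$. The maps $\Phi_n$ may be taken smooth.*

**Proof.** Write $p(x,t)=1+\lambda(x)\cos2\pi t$ and $m(x)=(1-\lambda(x)^2)^{-1/2}$. Then

$$\int_0^1p\,dt=1,\qquad\int_0^1p^{-1}\,dt=m .$$

Put $w(x,y)=m(x)\prod_ip(x,y_i)$ and $v=v(\lambda(x))$. The function

$$J(x,t)=\int_0^t\Big(\frac1{m(x)p(x,u)}-1\Big)\,du$$

is smooth, and periodic in both $x$ and $t$.

Let $f$ be a smooth function whose derivatives of each positive order are bounded. Set $f_1(x,y)=\sum_i\partial_if(x)\,J(x,y_i)$. The vector field $F=w\,(\nabla f+\nabla_yf_1)$ has components

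$$F_i(x,y)=\partial_if(x)\prod_{j\ne i}p(x,y_j).$$

Hence $\operatorname{div}_yF=0$, and the mean of $\operatorname{div}_xF$ over $y\in[0,1]^d$ is the Laplacian $\Delta f$. The right side of

$$\operatorname{div}_y(w\nabla_yf_2)=w^\gamma\,\frac{\Delta f}{v}-\operatorname{div}_xF-\operatorname{div}_y(w\nabla_xf_1)$$

therefore has mean zero in $y$. Let $f_2$ be the solution which is periodic in $y$ with mean zero. It is a linear combination of first and second derivatives of $f$, with coefficients smooth and periodic in $(x,y)$.

Now put

$$f^{(n)}(x)=f(x)+n^{-1}f_1(x,nx)+n^{-2}f_2(x,nx).$$

In $\operatorname{div}(w_n\nabla f^{(n)})$, the term of order $n$ is $n\operatorname{div}_yF=0$. The term of order 1 is $w_n^\gamma\,\Delta f/v$, by the choice of $f_2$. So, uniformly in $x$,

$$f^{(n)}=f+O(1/n),\qquad\nabla f^{(n)}=O(1),\qquad\mathcal L_nf^{(n)}=\frac{\Delta f}{2v}+O(1/n). \tag{9}$$

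We first check (A2). Smooth compactly supported functions form a core for the limiting generator, and for such $f$ the function $f^{(n)}$ also has compact support. By (9) and the Trotter–Kurtz theorem, $P_n^tf\to P^tf$ uniformly for every continuous $f$ vanishing at infinity (Ethier and Kurtz, 1986, Theorem 1.6.1 and Section 8.2).

Next apply (9) to $f(x)=x_i$. Then $f^{(n)}(X^{(n)}_t)$ has drift and variance rate bounded uniformly in $n$, and it differs from the $i$th coordinate by $O(1/n)$. This gives the moment bounds, and hence (A2).

For (A1), keep $f(x)=x_i$. The function $g_n=\operatorname{div}(w_n\nabla f^{(n)})$ is $O(1/n)$ by (9). It is the divergence of a periodic field, so it has mean zero. Let $\psi_n$ be the smooth periodic solution, with mean zero, of

$$\operatorname{div}(w_n\nabla\psi_n)=g_n .$$

The weights $w_n$ are bounded above and below uniformly in $n$. The energy estimate and Poincaré's inequality give $\|\psi_n\|_{L^2}\le C\|g_n\|_\infty$ on the unit torus. The De Giorgi–Moser local bound (Gilbarg and Trudinger, 1983, Theorem 8.17) then gives

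$$\|\psi_n\|_\infty\le C\big(\|\psi_n\|_{L^2}+\|g_n\|_\infty\big)=O(1/n),$$

with $C$ depending only on $d$ and the bounds on $w_n$.

Take $f^{(n)}-\psi_n$ as the $i$th component of $\Phi_n$. It is annihilated by $\mathcal L_n$ and has bounded gradient, so $P_n^t\Phi_n=\Phi_n$. It differs from $x_i$ by a periodic function of size $O(1/n)$. This proves (A1). ∎
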